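\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Symmetric KL-divergence on Wiener Chaos:\\ the Fourth Moment Theorem Holds Exactly in Odd Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the fourth moment theorem for vectors of multiple Wiener integrals of fixed orders holds in symmetric KL-divergence if and only if every order is odd. In that case we find the exact asymptotics of the divergence; for a single integral it is $(1+o(1))\kappa_4^2/24$. The main new ingredient is a lower bound $\exp\{-C(1+|x|)^\beta\}$, valid on the whole space and independent of the number of variables, for the density of an $L^2$-bounded vector of Gaussian polynomials of odd degrees. It requires that the top chaos components be normalized and, if there are at least two of them, nearly Gaussian. As an application, weak convergence to the Gaussian law implies convergence in symmetric KL-divergence for homogeneous sums of fixed odd order in independent standardized variables with bounded Fisher information and a common Gaussian minorant.
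\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s1}

The Central Limit Theorem (CLT) extends from sums of independent variables to many polynomial statistics, and Stein's method is the usual tool for this extension. The basic model is a vector
\begin{equation}\label{chaos}
F=(I_{q_1}(f_1),\dots,I_{q_k}(f_k)),\qquad \mathrm{Cov}(F)=\mathrm{Id}_k,
\end{equation}
of multiple Wiener integrals of orders $q_j\ge1$. Let $G$ be a standard Gaussian vector in $\R^k$, with density $\phi$, and put
$$\Delta(F)=\E|F|^4-\E|G|^4\ \ge 0.$$
The fourth moment theorem of Nualart and Peccati \cite{NuPe} and Peccati and Tudor \cite{PT} says that, for fixed orders, $F_n\to G$ in law if and only if $\Delta(F_n)\to0$. This paper determines when the convergence holds in symmetric KL-divergence.

\subsection{Entropic Fourth Moment Theorem}

For $k=1$, Nourdin and Peccati \cite{NP09,NP15} obtained total variation bounds by Stein's method, and showed that the optimal rate is $\max(|\E F^3|,\Delta)$. For any $k$, Nourdin, Peccati and Swan \cite{NPS} proved that $\KL(F\|G)=O(\Delta|\ln\Delta|)$ as $\Delta\to0$. Herry, Malicet and Poly \cite{HMP} then showed that the densities converge uniformly together with all their derivatives. For $k=1$, Mansanarez, Poly and Swan \cite{MPS} gave Edgeworth expansions of every order in total variation.

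These results compare the density $p$ of $F$ with $\phi$ up to an additive error. They allow $p$ to vanish far from the origin, and so they do not even show that $\KL(G\|F)$ is finite.

\subsection{Symmetric KL-divergence}

\begin{definition}
For random vectors $X,Y$ with densities $p_X,p_Y$, let $\KL(X\|Y)=\int p_X\ln(p_X/p_Y)$. Their symmetric KL-divergence is
$$d(X,Y)=\KL(X\|Y)+\KL(Y\|X)\in[0,\infty].$$
\end{definition}

Yao and Liu \cite{YL} studied the CLT under $d$. They noted that for a standardized variable $W$ with density $p$,
\begin{equation}\label{steinform}
d(W,G)=\E\ln p(W)-\E\ln p(G),
\end{equation}
which has the form treated by Stein's method. For sums of independent variables they obtained the rate $O(\ln n/\sqrt n)$, assuming bounded Fisher information, bounded moments of an order above four, and a minorant
\begin{equation}\label{minorant}
\rho_i(x)\ge l_1e^{-l_2x^2/2},\qquad x\in\R,
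\end{equation}
for the densities $\rho_i$ of more than a quarter of the summands. The last term of \eqref{steinform} requires a lower bound for $p$ on the whole line, and they derive one by convolving the minorants.

Beyond independent sums there is no convolution to use. Malliavin calculus gives lower bounds for densities under almost sure bounds on a Stein kernel \cite{NV}, or under a local nondegeneracy condition near the target point \cite{BC}. A fourth moment condition does not supply these hypotheses in the tails. We show that the question is decided by the parity of the orders.

Let $\kappa_m$ be the tensor of joint cumulants of $F$ of order $m$, and $|\kappa_m|$ its Euclidean norm. Put
$$q=\max_jq_j,\qquad \Sigma(F)=\sum_{m=3}^{4q}\frac{|\kappa_m|^2}{m!}.$$

\begin{theorem}\label{T1}
Fix $q_1,\dots,q_k$. There are $\Delta_0,C>0$, depending only on these orders, such that the following holds for vectors $F$ as in \eqref{chaos}, with $\Delta=\Delta(F)$ and $\Sigma=\Sigma(F)$.
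\begin{enumerate}[(a)]
\item If all $q_j$ are odd and $\Delta\le\Delta_0$, then $C^{-1}\Delta^2\le\Sigma\le C\Delta$ and
$$\Big|\KL(G\|F)-\frac\Sigma2\Big|+\Big|\KL(F\|G)-\frac\Sigma2\Big|\le C\sqrt\Delta\;\Sigma .$$
In particular, $F_n\to G$ in law if and only if $d(F_n,G)\to0$.
\item If the $q_j$ are odd and equal, and $\Delta\le\Delta_0$, then
$$d(F,G)=\frac{|\kappa_4|^2}{24}\big(1+O(\sqrt\Delta)\big),\qquad C^{-1}\Delta^2\le d(F,G)\le C\Delta^2.$$
For $k=1$ the two inequalities hold without any restriction on $\Delta$.
\item If some $q_j$ is even, there is a sequence with $\Delta(F_n)\to0$ and $d(F_n,G)=\infty$ for all $n$.
\end{enumerate}
\end{theorem}

The half of (a) concerning $\KL(F\|G)$ uses only smoothness and an Edgeworth expansion, in the spirit of \cite{HMP,MPS}. The reverse half rests on the next theorem, which is the main contribution of the paper. By a Gaussian polynomial of degree $q$ we mean an element of the sum of the chaoses of orders $0,\dots,q$ whose projection on the $q$-th chaos is nonzero. This projection is its \emph{top component}.

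\begin{theorem}\label{T2}
Let $q_1,\dots,q_k$ be odd. There are $\Delta_0,\beta>0$, depending only on these orders, with the following property. Let $F=(F_1,\dots,F_k)$ consist of Gaussian polynomials of degrees $q_1,\dots,q_k$, whose vector $F^{\rm top}$ of top components has identity covariance. If $k\ge2$, assume also that $\Delta(F^{\rm top})\le\Delta_0$. Then $F$ has a density $p$, and
\begin{equation}\label{lower}
p(x)\ge\exp\big\{-(2+\|F\|_2+|x|)^\beta\big\}\qquad\text{for a.e. }x\in\R^k.
\end{equation}
\end{theorem}

The lower order components are arbitrary, and no symmetry of $F$ is assumed. For $k=1$ nothing is assumed about closeness to the Gaussian law. The theorem is then a converse to anticoncentration inequalities such as that of Carbery and Wright \cite{CW}: it bounds $\P(F\in B)$ from below for every Borel set $B$ of positive measure.

Since lower order terms are allowed, we can condition and treat non-Gaussian inputs. Let $J$ denote Fisher information, and let $d_{FM}(W,G)$ be the supremum of $\E g(W)-\E g(G)$ over $\|g\|_\infty,\|g'\|_\infty\le1$. This distance metrizes convergence in law.

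\begin{theorem}\label{T3}
Let $q$ be odd, and let $W$ be a real variable with mean $0$ and variance $1$ of one of the following kinds.
\begin{enumerate}[(i)]
\item $W$ is a Gaussian polynomial of degree $q$ whose top component has variance at least $b>0$.
\item $W=\sum_{|I|=q}a_I\prod_{i\in I}X_i$, where $I$ runs over subsets of $\{1,\dots,n\}$, the $X_i$ are independent with mean $0$, variance $1$ and $J(X_i)\le J$, and all their densities satisfy \eqref{minorant}.
\end{enumerate}
Then
$$d(W,G)\le C\,d_{FM}(W,G)^{1/(2q+2)},$$
where $C$ depends only on $(q,b)$ in case (i) and on $(q,J,l_1,l_2)$ in case (ii).
\end{theorem}

Thus every CLT within these classes, such as de Jong's theorem \cite{dJ} for homogeneous sums, holds in symmetric KL-divergence. We do not claim that the exponent in Theorem \ref{T3} is sharp.

\textbf{Paper outline:} Section \ref{s2} sets up Stein's method on Wiener chaos and proves the smoothness estimate we need. Section \ref{s3} proves Theorem \ref{T2}. Section \ref{s4} deduces Theorems \ref{T1} and \ref{T3}. Section \ref{s5} discusses the hypotheses and the exponent $\beta$. A decomposition lemma is proved in the appendix.

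\section{Basic Ideas}\label{s2}

\subsection{Wiener Chaos and Forms}

The standard facts below can be found in \cite{NPbook}. We work mostly with polynomials in a standard Gaussian vector $\xi\in H=\R^n$. The letters $c,C$ denote positive constants that never depend on $n$. Powers such as $N^C$ with $N\ge2$ absorb constant factors.

We write $|f|$ for the Hilbert--Schmidt norm of a tensor, $f\otimes_sg$ for contraction along $s$ slots, and $f\tilde\otimes_sg$ for its symmetrization. A symmetric tensor $f$ of order $m$ is identified with the \emph{form} $x\mapsto f(x,\dots,x)$. The leading form of the polynomial $I_m(f)$ is then $f$, and multiplication of forms is the symmetrized tensor product. On forms we use the inner product
$$\langle f,g\rangle=\E[I(f)I(g)],\qquad \|f\|=\sqrt{m!}\,|f|.$$
Forms of different degrees are orthogonal. For equal degrees, $\langle f,g\rangle=f(\partial)g$, where $f(\partial)$ is the differential operator with symbol $f$.

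For $f\in H^{\otimes m}$ and $S\subset\{1,\dots,m\}$, the \emph{$S$-flattening} of $f$ is the matrix whose rows are indexed by the slots in $S$ and whose columns are indexed by the other slots. Let $|f|_S$ be its operator norm, and put
$$r(f)=\max\{|f|_S:\ 0<|S|<m\},$$
with $r(f)=0$ if $m=1$. This is a seminorm, and $r(f)\le|f|$. For forms $f,g$ with $\deg f=m$,
\begin{equation}\label{rfacts}
|f\otimes_sg|\le r(f)|g|\quad(0<s<m),\qquad r(f)^2\le\max_{0<s<m}|f\otimes_sf|.
\end{equation}

We use three further facts repeatedly.
\begin{itemize}
\item The product formula: $I_m(f)I_l(g)=\sum_s s!\binom ms\binom ls I_{m+l-2s}(f\tilde\otimes_sg)$.
\item Hypercontractivity: on Hilbert-valued polynomials of bounded degree all $L^a$ norms, $1\le a<\infty$, are equivalent. Products and derivatives are bounded operations in these norms.
\item If tensors are contracted along the edges of a multigraph without loops, possibly with free slots left over, the norm of the result is at most the product of their norms. We call such a contraction a \emph{network}. Disjoint pairs of adjacent vertices may be contracted first, before this bound is applied.
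\end{itemize}

\subsection{Stein's Method}

Let $F$ be as in \eqref{chaos}, and put $\eps=\sqrt{\Delta(F)}$. We have $\Delta=\sum_{i,j}\kappa(F_i,F_i,F_j,F_j)$. By the product formula (see \cite{NR}), the $(i,j)$ term is a sum of nonnegative quantities, and it dominates $|f_i\otimes_sf_j|^2$ for each $s\ge1$ for which this contraction is not a scalar. Hence
\begin{equation}\label{contr}
|f_i\otimes_sf_j|\le\eps\ \text{ for all such }s,\qquad r(f_j)\le\sqrt\eps,\qquad \eps^2\le k|\kappa_4|.
\end{equation}

Fix a unit vector $\theta\in\R^k$ and let $U=\theta\cdot F$. With $D$ the Malliavin derivative and $L$ the Ornstein--Uhlenbeck generator, define $\Gamma_0=U$ and $\Gamma_j=\langle DU,-DL^{-1}\Gamma_{j-1}\rangle_H$. The identities behind Stein's method are \cite[Chapters 2 and 8]{NPbook}
\begin{equation}\label{stein}
\E[\Gamma_jg(U)]=\E\Gamma_j\,\E g(U)+\E[\Gamma_{j+1}g'(U)],\qquad j!\,\E\Gamma_j=\kappa_{j+1}(U).
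\end{equation}

\begin{lemma}\label{Lnet}
Let $\eps\le1$. For $m\ge3$,
$$|\kappa_m|+\|\Gamma_{m-1}\|_2\le C_m\,\eps^{\lceil m/(2q)\rceil}.$$
If the orders are equal, then also $|\kappa_4|\le C\eps^2$, and $|\kappa_m|\le C_m\eps^3$ for $m\ge6$.
\end{lemma}

\pf By the product formula and induction, each kernel of $\Gamma_{m-1}$ is a bounded linear combination of connected networks on $m$ vertices carrying kernels $f_j$. Since $m\ge3$, the contraction of two adjacent vertices is not a scalar. By \eqref{contr}, a network having $\nu$ disjoint edges therefore has norm at most $\eps^\nu$. If these edges form a maximal matching, every other vertex is adjacent to one of their endpoints, so $m\le2q\nu$. This bounds $\Gamma_{m-1}$, and $\kappa_m$ is bounded by \eqref{stein} and polarization.

If the orders are equal, the networks in $\E\Gamma_{m-1}$ are $q$-regular. For $m=4$ such a graph is not a star, so it has two disjoint edges. Suppose that it has no three disjoint edges. By the Tutte--Berge formula there is a vertex set $S$ with $|S|+\sum_{K}\lfloor|K|/2\rfloor\le2$, where $K$ runs over the components left after deleting $S$. By regularity at most $|S|$ of these components are single vertices. If exactly $|S|\ge1$ are, they use up all edges at $S$, and $m=2|S|$. Checking $|S|=0,1,2$ gives $m\le5$ in every case.\e

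\subsection{A Core Property of the Density}

\begin{definition}
A vector of Gaussian polynomials with top components $I_{q_j}(f_j)$, $q_j\ge1$, is \emph{$\delta$-regular} if $|\langle f_i,f_j\rangle-1_{i=j}|\le\delta$ and $r(f_j)\le\delta$ for all $i,j$.
\end{definition}

The next lemma is the superconvergence theorem of \cite[Theorem 11]{HMP}, with polynomial dependence on the lower order terms. We need that dependence, so we give a proof. It follows their idea of differentiating in random directions.

\begin{lemma}\label{Lsmooth}
For all $q,k,m$ there are $\delta,C>0$ such that every $\delta$-regular vector $F$ with $k$ components of degrees at most $q$, and with $\|F\|_2\le\Lambda$, $\Lambda\ge2$, satisfies
$$|\E e^{it\cdot F}|\le\Lambda^C(1+|t|)^{-m},\qquad t\in\R^k.$$
\end{lemma}

\pf By approximation we may assume that there are finitely many variables. We use induction on $q$, for all $k$ and $m$ at once; the case $q=1$ is Gaussian. Fix a unit vector $\theta$, let $U=\theta\cdot F$, and let $M=16m+1$. We claim that, for small $\delta$,
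\begin{equation}\label{smallball}
\P(|\nabla U|\le y)\le\Lambda^Cy^{M/2},\qquad 0<y\le1/4 .
\end{equation}
Let $\theta'$ consist of the $\theta_j$ with $q_j\ge2$. If $|\theta'|\le\sqrt y$, then $\nabla U$ is a constant vector of length at least $3/4$ plus a polynomial of $L^M$ norm at most $C\Lambda\sqrt y$. Markov's inequality gives \eqref{smallball}.

Now let $|\theta'|>\sqrt y$. Take independent standard Gaussian vectors $\eta_1,\dots,\eta_M\in H$, independent of $\xi$. For $q_j\ge2$ put $Y_{jl}=q_j^{-1/2}\,\eta_l\cdot\nabla F_j$. For fixed $\eta$ this is a polynomial in $\xi$ of degree $q_j-1$, with leading form $g_{jl}=\sqrt{q_j}\,f_j\otimes_1\eta_l$. We compute moments in $\eta$.
\begin{itemize}
\item For $q_i=q_j$, the number $\langle g_{il},g_{jl'}\rangle$ has mean $1_{l=l'}\langle f_i,f_j\rangle$ and variance at most $C|f_i\otimes_{q_j-1}f_j|^2\le C\delta^2$.
\item For $0<s<q_j-1$, the tensor $g_{jl}\otimes_sg_{jl}$ has mean $q_j\,f_j\otimes_{s+1}f_j$ and variance at most $C|f_j\otimes_sf_j|^2$. So its $L^2$ norm is at most $C\delta$.
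\end{itemize}
By \eqref{rfacts}, there is a set $\mathcal G$ of values of $\eta$, of probability at least $3/4$, on which $Y=(Y_{jl})$ is $C\sqrt\delta$-regular and has $L^2$ norm at most $C\Lambda$.

Let $V=(\eta_l\cdot\nabla U)_{l\le M}$. Its coordinates are $\sum_j\theta_j\sqrt{q_j}\,Y_{jl}$ plus constants. For $\eta\in\mathcal G$, the induction hypothesis bounds its characteristic function by $\Lambda^C(1+|\theta'||t|)^{-M-1}$. Its density is then at most $\Lambda^C|\theta'|^{-M}$, and
$$\P_\xi(|V|\le2\sqrt M\,y)\le\Lambda^Cy^{M/2}.$$
On the other hand, for each $\xi$ with $|\nabla U|\le y$, the event $\{\eta\in\mathcal G,\ |V|\le2\sqrt M\,y\}$ has $\eta$-probability at least $1/2$. Fubini's theorem gives \eqref{smallball}.

Finally, integrate $\E e^{isU}$ by parts $m$ times along the vector field $\nabla U/|\nabla U|^2$, as usual in Malliavin calculus. This gives $|\E e^{isU}|\le|s|^{-m}\,\E\big[|P|\,|\nabla U|^{-4m}\big]$ for a polynomial $P$ with $\|P\|_2\le\Lambda^C$. By \eqref{smallball} the last expectation is at most $\Lambda^C$.\e

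\section{The Proof of Theorem \ref{T2}}\label{s3}

We look for shifts of $\xi$ that move $F$ to a prescribed point $x$, at a cost polynomial in $|x|$. Constant shifts are not enough, since $F$ may depend very weakly on each fixed direction. We therefore approximate the leading forms of $F$ by polynomials in a few very regular forms $z_i$, and shift along the gradients of the variables $I(z_i)$. These shifts act on $F$ almost as commuting differential operators with constant coefficients. The problem then becomes an equation in $\R^k$ with an odd leading part, which Borsuk's theorem solves. The use of odd degrees to solve real systems goes back at least to Birch \cite{Birch}.

\subsection{Regular Generators}

Decompositions into regular inner polynomials appear in \cite{Kane,DS,Jones}, and weighted polynomials of Gaussian variables also describe weak limits of a chaos \cite{Assaad}. We need the following version, in which the error is fixed and the size is polynomial. It is proved in \ref{App}. We write $\R[z]$ for the algebra generated by $z_1,\dots,z_L$.

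\begin{lemma}\label{Ldec}
For all $q\ge1$, $\eta>0$ and $K\ge1$ there is $B$ with the following property. Let $R\ge2$, and let $(f_j)$ be a family of at most $R$ forms with degrees in $[1,q]$. Then there are $N\in[R,R^B]$ and orthonormal forms $z_1,\dots,z_L$, $L\le N$, with degrees in $[1,q]$, such that
$$r(z_i)\le N^{-K},\qquad \sum_j\mathrm{dist}(f_j,\R[z])^2\le\eta^2\sum_j\|f_j\|^2.$$
\end{lemma}

In the next two lemmas, $z_1,\dots,z_L$ are orthonormal forms of degrees $w_i\in[1,q]$ with $r(z_i)\le\lambda\le1$. For a multi-index $\alpha$ let $w(\alpha)=\sum_i\alpha_iw_i$.

\begin{lemma}\label{Lgram}
If $w(\alpha),w(\gamma)\le q$, then $|\langle z^\alpha,z^\gamma\rangle-\alpha!\,1_{\alpha=\gamma}|\le C\lambda$.
\end{lemma}

\pf If the degrees differ the inner product is zero. Otherwise it is a sum over all bijections between the slots of $z^\alpha$ and those of $z^\gamma$. The bijections that pair whole factors with whole factors contribute $\alpha!\,1_{\alpha=\gamma}$, by orthonormality. In any other bijection, some factor is contracted with another along a nonempty proper subset of its slots. That network is at most $\lambda$ in absolute value, by \eqref{rfacts}.\e

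\subsection{Shifts Along the Generators}

Put $Z_i=I_{w_i}(z_i)$ and $V_i=\nabla Z_i/w_i$.

\begin{lemma}\label{Lshift}
For every polynomial $Y$ of degree at most $q$ and every $m\le q$,
$$\big\|\nabla^mY[V_{i_1},\dots,V_{i_m}]-z_{i_1}(\partial)\cdots z_{i_m}(\partial)Y\big\|_2\le C\lambda\|Y\|_2 .$$
\end{lemma}

\pf By the product formula,
$$V_i\cdot\nabla I_l(y)=\sum_{s=1}^{l\wedge w_i}l\,(s-1)!\binom{l-1}{s-1}\binom{w_i-1}{s-1}I_{l+w_i-2s}(y\tilde\otimes_sz_i).$$
The term $s=w_i$ is exactly $z_i(\partial)I_l(y)$; if $l<w_i$ both are absent. The other terms have norm at most $C\lambda|y|$, by \eqref{rfacts}. So for all polynomials $Y$ of bounded degree, scalar or Hilbert-valued,
\begin{equation}\label{one}
\|V_i\cdot\nabla Y-z_i(\partial)Y\|_2\le C\lambda\|Y\|_2 .
\end{equation}
Next, $z_i(\partial)Z_j$ is constant if $w_i\ge w_j$, and has norm at most $C\lambda$ if $w_i<w_j$. In both cases $\|z_i(\partial)V_j\|_2\le C\lambda$. By \eqref{one}, $\|(V_i\cdot\nabla)V_j\|_2\le C\lambda$. The lemma now follows by induction on $m$ from \eqref{one}, hypercontractivity and the identity
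\begin{align*}
\nabla^{m+1}Y[V_{i_1},\dots,V_{i_m},V_i]&=V_i\cdot\nabla\big(\nabla^mY[V_{i_1},\dots,V_{i_m}]\big)\\
&\quad-\sum_{l=1}^m\nabla^mY[V_{i_1},\dots,(V_i\cdot\nabla)V_{i_l},\dots,V_{i_m}].
\end{align*}
\e

To use the Cameron--Martin formula, the shift should not depend on the variable being shifted. Write $\xi=(\xi'+\xi'')/\sqrt2$ with $\xi',\xi''$ independent and standard, and put
$$h(t)=\sum_i2^{w_i/2}\,t_i\,V_i(\xi''),\qquad t\in\R^L.$$
Adding $h(t)$ to $\xi'$ has the same effect on $\xi$ as adding it to $\xi''$. Apply Lemma \ref{Lshift} in $\R^{2n}$ to the polynomial $F_j((\xi'+\xi'')/\sqrt2)$ and the forms $z_i(\xi'')$. Taylor's formula shows that $F_j(\xi+h(t)/\sqrt2)$ equals $\exp(\sum_it_iz_i(\partial))F_j(\xi)$, up to a polynomial in $t$ with small coefficients. Since $z^\alpha(\partial)$ lowers the degree by $w(\alpha)$, we obtain
\begin{equation}\label{expand}
F_j\Big(\xi+\frac{h(t)}{\sqrt2}\Big)=\pi_j(t)+\sum_{w(\alpha)<q_j}a_{j\alpha}t^\alpha+\sum_{|\alpha|\le q}e_{j\alpha}t^\alpha .
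\end{equation}
Here $\|a_{j\alpha}\|_2\le C\|F\|_2$ and $\|e_{j\alpha}\|_2\le C\lambda\|F\|_2$. The leading part is not random: if $f_j$ is the leading form of $F_j$, then
$$\pi_j(t)=\sum_{w(\alpha)=q_j}\frac{\langle f_j,z^\alpha\rangle}{\alpha!}\,t^\alpha .$$

\subsection{The Remaining Proof}

Let $\delta$ be a small constant depending on the orders. Assume that $F$ depends on finitely many variables, and that either $F$ is $\delta$-regular, or $k=1$ and $|\,\|f_1\|^2-1|\le\delta$. We prove that for every $R\ge k+2+\|F\|_2$,
\begin{equation}\label{goal}
\P(F\in\mathcal B)\ge e^{-R^{\beta'}}\,\mathrm{Leb}(\mathcal B)\qquad\text{for all Borel }\mathcal B\subset\{|x|\le R\},
\end{equation}
with $\beta'$ depending only on the orders.

Apply Lemma \ref{Ldec} to $f_1,\dots,f_k$ with $\eta=\delta$, and put $\lambda=N^{-K}$. The exponent $K$ will be fixed in Step 2. \emph{None of the constants $C,C_1,\dots,C_4$ below depends on $K$.} Note that $\|F\|_2\le N$, and that only $N^C$ multi-indices occur.

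\medskip
\noindent\textbf{Step 1. An odd map that stays away from zero.}
Consider the polynomial $\tilde F_j=\pi_j(Z_1,\dots,Z_L)$. It has $\|\tilde F_j\|_2\le N^C$, and its leading form is $\tilde f_j=\pi_j(z)$. Let $\mathcal U$ be the linear map whose columns are the forms $z^\alpha/\sqrt{\alpha!}$ with $w(\alpha)=q_j$. Then $\tilde f_j=\mathcal U\mathcal U^*f_j$. By Lemma \ref{Lgram}, $\mathcal U^*\mathcal U$ is within $N^C\lambda$ of the identity in operator norm. So $\mathcal U\mathcal U^*$ is within $N^C\lambda$ of the orthogonal projection on the degree $q_j$ part of $\R[z]$. For $K$ large this gives
$$\|\tilde f_j-f_j\|\le C\delta .$$
If $F$ is $\delta$-regular, then $\tilde F$ is $C\delta$-regular. We fix $\delta$ so small that Lemma \ref{Lsmooth} applies to $\tilde F$ with $m=k+1$. Then the density of $\tilde F$ is at most $N^C$.

Let $A$ be an $n\times k$ matrix of independent standard Gaussian entries. For $u\in\R^k$, the expression $z_i(Au)$ is a form of degree $w_i$ in the entries of $A$. Let $\tau_i(u)$ be the corresponding multiple integral with respect to $A$. It is a homogeneous polynomial of degree $w_i$ in $u$, and $\tau_i(u)=Z_i(Au)$ when $|u|=1$. In particular its coefficients have $L^2$ norm at most $C$. Put
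$$\Psi(u)=\pi(\tau_1(u),\dots,\tau_L(u))\in\R^k .$$
Each $\Psi_j$ is homogeneous of the odd degree $q_j$, so $\Psi(-u)=-\Psi(u)$. For each unit vector $u$, $\Psi(u)$ has the law of $\tilde F$.

With probability at least $3/4$, all coefficients of all the $\tau_i$ are at most $N^C$. On this event $\Psi$ is $N^{C_1}$-Lipschitz on the unit ball. For $0<\rho<1$, take a net of the unit sphere with mesh $\rho N^{-C_1}$ and at most $(CN^{C_1}/\rho)^{k-1}$ points. At each of them $\P(|\Psi(u)|\le2\rho)\le N^C\rho^k$. The sum of these probabilities is at most $N^C\rho$, which is below $1/4$ for $\rho=N^{-C_2}$. We can therefore fix a value of $A$ such that
\begin{equation}\label{sphere}
\text{the coefficients of the }\tau_i\text{ are at most }N^C,\qquad \min_{|u|=1}|\Psi(u)|\ge\rho=N^{-C_2}.
\end{equation}

If $k=1$, regularity is not needed. The sphere is $\{\pm1\}$, and $\|\tilde F\|_2\ge\|\tilde f_1\|\ge1/2$. The Paley--Zygmund inequality gives $\P(|\Psi(1)|\ge1/4)\ge c$. The coefficient bound fails with probability less than $c$ once its exponent is large. So \eqref{sphere} holds again for some $A$.

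\medskip
\noindent\textbf{Step 2. Covering the ball.}
For $T\ge1$ put
$$t_i(u)=T^{w_i}\tau_i(u),\qquad \Theta(u)=F\big(\xi+h(t(u))/\sqrt2\big),\qquad |u|\le1.$$
By Markov's inequality there is an event $E$, with $\P(E)\ge1/2$, on which for all indices
$$|a_{j\alpha}|,\ \ |V_i(\xi'')|,\ \ |\xi'\cdot V_i(\xi'')|\le N^C,\qquad |e_{j\alpha}|\le\lambda N^C .$$
We have $\pi_j(t(u))=T^{q_j}\Psi_j(u)$. So on $E$, by \eqref{expand}, for $|u|\le1$ and $|x|\le R$,
$$\Big|\big(T^{-q_j}(\Theta_j(u)-x_j)\big)_{j\le k}-\Psi(u)\Big|\le N^{C_3}\big(T^{-1}+N^{-K}T^{q^2}\big).$$
Choose $T=N^{C_4}$ so that $N^{C_3}/T\le\rho/3$. Then choose $K$, depending only on the orders, so large that the second term is also at most $\rho/3$ and Step 1 applies.

By \eqref{sphere}, the map $u\mapsto(T^{-q_j}(\Theta_j(u)-x_j))_j$ is homotopic to $\Psi$ through maps that do not vanish on the unit sphere. By Borsuk's theorem the odd map $\Psi$ has odd Brouwer degree at $0$. Hence $\Theta(u)=x$ has a solution with $|u|<1$. We have shown that on $E$ the image of the unit ball under $\Theta$ contains $\{|x|\le R\}$.

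\medskip
\noindent\textbf{Step 3. From covering to probability.}
On $E$, the map $\Theta$ is a polynomial in $u$ of bounded degree with coefficients at most $N^C$. It is therefore $N^C$-Lipschitz on the unit ball, and Step 2 gives
\begin{equation}\label{area}
\mathrm{Leb}(\mathcal B)\le N^C\int_{|u|\le1}1_{\mathcal B}(\Theta(u))\,du\qquad\text{on }E.
\end{equation}
For fixed $u$, the vector $h=h(t(u))$ depends only on $\xi''$. On $E$ both $|h|$ and $|\xi'\cdot h|$ are at most $N^C$. The Cameron--Martin formula in the variable $\xi'$ gives
$$\P(F\in\mathcal B)=\E\Big[1_{\mathcal B}(\Theta(u))\,e^{-\xi'\cdot h-|h|^2/2}\Big]\ge e^{-N^C}\,\E\big[1_E\,1_{\mathcal B}(\Theta(u))\big].$$
Integrate over the unit ball and use \eqref{area}. Since $N\le R^B$, this proves \eqref{goal}.

\medskip
Now let $F$ be as in Theorem \ref{T2}, with $\Delta_0$ small. By \eqref{contr}, its conditional expectations given the first $n$ Gaussian coordinates satisfy the assumptions above for large $n$. They converge to $F$ in $L^2$. Hence \eqref{goal} holds for $F$ and compact $\mathcal B$, and then for all Borel $\mathcal B$. The density exists by Lemma \ref{Lsmooth} if $k\ge2$, and by \cite[Corollary 5.2]{Kosov} if $k=1$. Letting $R$ run over the rationals and enlarging $\beta'$ gives \eqref{lower}.\e

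\section{The Proofs of Theorems \ref{T1} and \ref{T3}}\label{s4}

Let $F$ be as in \eqref{chaos}, with all orders odd. Put $\eps=\sqrt\Delta$ and $\sigma=\sqrt\Sigma$, and assume that $\eps$ is small. If $\eps=0$, then \eqref{contr} forces all orders to be $1$ and there is nothing to prove. By \eqref{contr} and Lemma \ref{Lnet},
\begin{equation}\label{sigma}
c\eps^2\le\sigma\le C\eps .
\end{equation}

\subsection{Applying Stein's Method}

We first derive a local Edgeworth expansion. Iterating \eqref{stein} for this purpose is the method of \cite{BBNP}; see also \cite{MPS}. Let $M=120q+k$, $U=\theta\cdot F$ with $|\theta|=1$, and $\varphi(s)=\E e^{isU}$. Applying \eqref{stein} $M$ times gives
$$\varphi'(s)=\big(-s+P'(s)\big)\varphi(s)+i(is)^M\,\E[\Gamma_Me^{isU}],\qquad P(s)=\sum_{m=3}^M\kappa_m(U)\frac{(is)^m}{m!}.$$
Let $s_0=\eps^{-1/(4q)}$. By Lemma \ref{Lnet}, $|P|\le C$ on $[0,s_0]$. Solving this linear equation gives
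$$\big|\varphi(s)-e^{-s^2/2+P(s)}\big|\le Cs_0^{M+1}\|\Gamma_M\|_2\le C\eps^{(M+1)/(4q)},\qquad0\le s\le s_0 .$$
Note that $P(s)$ is a polynomial in $t=s\theta\in\R^k$, and $|P|\le C\eps(1+|t|)^M$. Replace $e^P$ by $\sum_{l<30}P^l/l!$. For $|t|>s_0$ use Lemma \ref{Lsmooth} with $m=M$, which applies by \eqref{contr}. After integration over $t$, each of the errors is $O(\eps^{30})$. Fourier inversion yields
\begin{equation}\label{local}
\sup_x\big|p(x)-\phi(x)(1+Q(x))\big|\le C\eps^{30}.
\end{equation}
Here $Q$ is a polynomial of bounded degree with $\E Q(G)=0$, and
$$Q=Q_0+Q_1,\qquad Q_0=\sum_{m=3}^{4q}\frac{\kappa_m\cdot\He_m}{m!},$$
where $\He_m=(-1)^m\nabla^m\phi/\phi$. By orthogonality, $\E Q_0(G)^2=\sigma^2$. The polynomial $Q_1$ collects the cumulants of order above $4q$ and the products of two or more cumulants. By Lemma \ref{Lnet} and \eqref{sigma}, its coefficients are $O(\eps^3+\sigma^2)=O(\eps\sigma)$.

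\subsection{Truncation}

Put $\psi_+(y)=y\ln y-y+1$ and $\psi_-(y)=y-1-\ln y$. Both are nonnegative, both equal $(y-1)^2/2+O(|y-1|^3)$ near $1$, and
$$\KL(F\|G)=\int\phi\,\psi_+(p/\phi),\qquad\KL(G\|F)=\int\phi\,\psi_-(p/\phi).$$
As in \cite{YL}, we split the integrals at a radius of logarithmic order. Let $\mathcal B=\{x:e^{-|x|^2/2}\ge\eps^{15}\}$. Any fixed power of $1+|x|$ has $\phi$-integral $O(\eps^{14})$ over $\mathcal B^c$. Since $\int\phi(1+Q)=1$, \eqref{local} also gives $\P(F\notin\mathcal B)=O(\eps^{14})$.

On $\mathcal B$ we have $p/\phi=1+Q+O(\eps^{15})$, and $\sup_{\mathcal B}|Q|$ tends to $0$ with $\eps$. Hence
$$\int_{\mathcal B}\phi\,\psi_\pm(p/\phi)=\frac12\E Q(G)^2+O(\sigma^3+\eps^{14})=\frac{\sigma^2}2\big(1+O(\eps)\big).$$
For the tail of $\KL(F\|G)$, use the boundedness of $p$ and the Cauchy--Schwarz inequality:
$$\int_{\mathcal B^c}\phi\,\psi_+(p/\phi)\le\int_{\mathcal B^c}\phi+C\,\E\big[(1+|F|^2)1_{F\notin\mathcal B}\big]=O(\eps^7).$$
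For the tail of $\KL(G\|F)$, use Theorem \ref{T2}:
$$\int_{\mathcal B^c}\phi\,\psi_-(p/\phi)\le\P(F\notin\mathcal B)+\int_{\mathcal B^c}(2+\sqrt k+|x|)^\beta\phi(x)\,dx=O(\eps^{14}).$$
By \eqref{sigma} both tails are $O(\eps\sigma^2)$. This proves the estimates in (a). The last sentence of (a) follows from Pinsker's inequality and from hypercontractivity, which turns convergence in law into convergence of moments.

For (b), the odd cumulants vanish because $F$ is an odd function of the Gaussian variables. Lemma \ref{Lnet} and \eqref{contr} give $c\eps^2\le|\kappa_4|\le C\eps^2$ and $\Sigma=|\kappa_4|^2/24+O(\eps^6)$. This proves (b) for $\Delta\le\Delta_0$. If $k=1$ and $\Delta>\Delta_0$, Theorem \ref{T3}(i), proved next, gives $d(F,G)\le C\le C'\Delta^2$. In the other direction, $\Delta=\int x^4(p-\phi)\le C\|p-\phi\|_1^{1/2}$. Pinsker's inequality then gives $d(F,G)\ge c\Delta^4\ge c'\Delta^2$.

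For (c), let the $\xi_{jl}$ be independent standard Gaussian variables, and take $F_{n,j}=(n\,q_j!)^{-1/2}\sum_{l\le n}\He_{q_j}(\xi_{jl})$. Then $\Delta(F_n)=O(1/n)$. If $q_j$ is even, $F_{n,j}$ is bounded below, so $\KL(G\|F_n)=\infty$.\e

\subsection{The Proof of Theorem \ref{T3}}

We show that in both cases the density $p$ of $W$ satisfies
\begin{gather}
p(x)\ge c\,e^{-C(1+|x|)^\beta},\label{A1}\\
\|p(\cdot+y)-p\|_1\le C|y|^{1/q},\qquad\|p\|_{1+1/q}\le C.\label{A2}
\end{gather}
We use a theorem of Kosov \cite[Corollaries 5.2 and 5.3]{Kosov}. If a polynomial of degree $q$ has variance $s^2>0$ under a log-concave measure, then its density satisfies the two bounds \eqref{A2} with constants $C_qs^{-1/q}$ and $C_qs^{-1/(q+1)}$ respectively. This gives \eqref{A2} in case (i), and \eqref{A1} follows from Theorem \ref{T2} by scaling.

In case (ii), put $\nu=l_1\sqrt{\pi/(2l_2)}\le1/2$. By \eqref{minorant} we can write
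$$X_i=b_i\,l_2^{-1/2}\xi_i+(1-b_i)Y_i,$$
where all variables on the right are independent, $\xi_i$ is standard Gaussian, and $b_i$ is Bernoulli with mean $\nu$. Given all $b_i$ and $Y_i$, the variable $W$ is a polynomial in $\xi$. Its component in the $q$-th chaos has variance $l_2^{-q}v$, where $v=\sum_Ia_I^2\prod_{i\in I}b_i$. Since $0\le v\le1$ and $\E v=\nu^q$, we have $\P(v\ge\nu^q/2)\ge\nu^q/2$. So with probability at least $\nu^q/4$, both $v\ge\nu^q/2$ and $\E[W^2\mid b,Y]\le4\nu^{-q}$. On this event Theorem \ref{T2} applies conditionally, which proves \eqref{A1}.

For \eqref{A2} we represent each density as a mixture of uniform densities, as in \cite{BCG}. Realize $X_i$ as the abscissa of a uniform point under the graph of $\rho_i$, and condition on the maximal horizontal segment through this point. Then $X_i$ is uniform on an interval of random length $\ell_i$, and
$$\E\ell_i^{-1}=\int_0^\infty\#\{\text{components of }\{\rho_i>y\}\}\,dy=\frac12\int|\rho_i'|\le\frac{\sqrt J}2 .$$
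The conditional law of $(X_i)$ is log-concave. The conditional variance $s^2$ of $W$ is at least $\sum_Ia_I^2\prod_{i\in I}(\ell_i^2/12)$. Since $\sum_Ia_I^2=1$, convexity of $y\mapsto y^{-1/2}$ gives $\E s^{-1}\le(3J)^{q/2}$. Averaging Kosov's bounds proves \eqref{A2}.

The first bound in \eqref{A2} implies $\|p-\phi\|_1\le C\,d_{FM}(W,G)^{1/(q+1)}$, by \cite[Lemma 2.3]{Kosov}. Finally, by \eqref{steinform} and the Cauchy--Schwarz inequality,
\begin{align*}
d(W,G)&\le\int(p-\phi)^+\ln^+p+\int(\phi-p)^+\ln^+\frac1p\\
&\le\|p-\phi\|_1^{1/2}\bigg[\Big(\int p\,(\ln^+p)^2\Big)^{1/2}+\Big(\int\phi\,\Big(\ln^+\frac1p\Big)^2\Big)^{1/2}\bigg].
\end{align*}
The bracket is bounded by \eqref{A1} and \eqref{A2}.\e

\section{Some Remarks on Sharpness}\label{s5}

\subsection{The Rate and the Hypotheses}

For $k\ge2$, normalization alone is not enough in Theorem \ref{T2}: the vector $(\xi_1,\He_3(\xi_1)/\sqrt6)$ has no density. Now let $a>0$ be small, and let $Z$ be a normalized element of the third chaos, independent of $\xi_1$, with $\Delta(Z)\le a^2$. Put
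\begin{equation}\label{example}
F=\big(\xi_1,\ a\He_3(\xi_1)/\sqrt6+\sqrt{1-a^2}\,Z\big).
\end{equation}
Then $\Delta(F)$ is of order $a^2$, while $\kappa(F_1,F_1,F_1,F_2)=\sqrt6\,a$. So $d(F,G)$ is of order $\Delta$. Together with Theorem \ref{T1}(b), this shows that both ends of the range $C^{-1}\Delta^2\le\Sigma\le C\Delta$ occur.

\subsection{The Exponent $\beta$}

Our proof gives a very large $\beta$, and we do not know its best value. It cannot be $2$ in general. In \eqref{example}, fix $a$ and let $Z$ tend to a Gaussian variable. The bound \eqref{lower} passes to the limit, whose density at $(x,0)$ is at most $Ce^{-cx^6}$. So $\beta\ge6$ for the orders $(1,3)$.

For a single odd polynomial the exponent $2$ does hold. In other words, the assumption \eqref{minorant} of \cite{YL} is automatic on every odd chaos.

\begin{proposition}
Let $F$ be a Gaussian polynomial of degree at most $q$, with $F(-\xi)=-F(\xi)$ and $\|F\|_2=1$. Then its density satisfies \eqref{minorant} almost everywhere, with $l_1,l_2$ depending only on $q$.
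\end{proposition}

\pf As before, we may assume that there are finitely many variables. Let $\xi'$ be an independent copy of $\xi$, and put $P(\theta)=F(\xi\cos\theta+\xi'\sin\theta)$ and $M=\max_\theta|P(\theta)|$. This is a trigonometric polynomial of degree at most $q$ with $P(\theta+\pi)=-P(\theta)$. So it takes every value in $[-M,M]$, and $|P'|\le qM$ by Bernstein's inequality.

We have $P'(0)=\xi'\cdot\nabla F(\xi)$. The Poincar\'e and Paley--Zygmund inequalities give $\P(|\nabla F|\ge1/2)\ge c$. Hence $\P(M\ge R)\ge ce^{-CR^2}$ for $R\ge1$. On the other hand, $M$ is at most a constant times the largest of $2q+1$ equally spaced values of $|P|$. By hypercontractivity, $\P(M>y)\le Ce^{-cy^{2/q}}$. For large $C'$ it follows that
$$\P(R\le M\le C'R^q)\ge\tfrac c2\,e^{-CR^2}.$$
On this event, $\mathrm{Leb}\{\theta\in[0,2\pi]:P(\theta)\in\mathcal B\}\ge\mathrm{Leb}(\mathcal B)/(qC'R^q)$ for every Borel $\mathcal B\subset[-R,R]$. Each $P(\theta)$ has the law of $F$, so taking expectations finishes the proof.\e

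\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{The Proof of Lemma \ref{Ldec}}\label{App}

For a tensor $g$, let $\mu_{S,m}(g)$ be the Hilbert--Schmidt norm of the best approximation of rank at most $m$ to its $S$-flattening. This is the $\ell^2$ norm of the $m$ largest singular values. It is a norm, and it is at most $|g|$. The first step is to make all flattenings small at once.

\begin{lemma}\label{Lclean}
Let $q\ge2$, $A=5^{2^q}$, and let $D\ge2$ be an integer. For every form $g$ of degree $q$ with $|g|\le1$ there is a form $g'$ with
$$r(g')\le D^{-1/2},\qquad|g-g'|\le C_q\max_{0<|S|<q}\mu_{S,D^A}(g).$$
\end{lemma}

\pf List the nonempty proper subsets of the slots as $S_1,\dots,S_l$, in order of nondecreasing size. Put $m_i=D^{5^{l-i}}$ and $g_0=g$. Let $g_i=g_{i-1}-h_i$, where $h_i$ is the best approximation of rank at most $m_i$ to the $S_i$-flattening of $g_{i-1}$. Then $|g_i|\le1$ and $|g_i|_{S_i}\le m_i^{-1/2}$. We claim that
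$$|g_i|_{S_j}\le m_i^{-1/2}\qquad\text{for all }j\le i.$$
Assume this for $i-1$, and let $j<i$. The tensor $h_i$ is a sum of at most $m_i$ terms $s\,u\otimes v$, where $u$ occupies the slots $S_i$ and $|u|=|v|=1$. Here $su$ is the contraction of $g_{i-1}$ with $v$, and $sv$ is its contraction with $u$.

If $S'=S_i\cap S_j$ is nonempty, it is one of $S_1,\dots,S_j$, and
$$|s\,u\otimes v|_{S_j}\le|su|_{S'}\le|g_{i-1}|_{S'}\le m_{i-1}^{-1/2}.$$
If it is empty, then $|s\,u\otimes v|_{S_j}=|sv|_{S_j}\le|g_{i-1}|_{S_j}\le m_{i-1}^{-1/2}$. In both cases $|g_i|_{S_j}\le(1+m_i)m_i^{-5/2}\le m_i^{-1/2}$, which proves the claim.

Also $|h_i|\le\mu_{S_i,D^A}(g)+|g-g_{i-1}|$, so $|g-g_l|\le2^l\max_S\mu_{S,D^A}(g)$. Take $g'=\Sym\,g_l$. Symmetrization increases neither $r$ nor the distance to $g$.\e

We prove Lemma \ref{Ldec} by induction on $q$. For $q=1$, take an orthonormal basis of the span of the $f_j$. Let $q\ge2$, and normalize so that $\sum_j\|f_j\|^2=1$. We choose a small $\theta>0$, then a small $\eta'>0$, and finally a large integer $a$, all depending only on $q,\eta,K$. Put $D_0=\lceil R\rceil$ and $D_{l+1}=D_l^{2aA}$.

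\medskip
\noindent\emph{Removing parts of low rank.}
Start with $g_j^0=f_j$ for the members of degree $q$. At stage $l\ge1$, suppose that some nonempty proper $S$ has $\sum_j\mu_{S,D_l}(g_j^{l-1})^2>\theta^2$. Let $h_j^l$ be the corresponding best approximations, and put
$$g_j^l=g_j^{l-1}-\Sym\,h_j^l=\Sym(g_j^{l-1}-h_j^l).$$
Then $|g_j^l|^2\le|g_j^{l-1}|^2-|h_j^l|^2$. So the process stops after $\ell\le\theta^{-2}$ stages, and $\sum_{j,l}|h_j^l|^2\le1$. Put $D=D_\ell$. By the stopping rule and Lemma \ref{Lclean}, applied with $D^{2a}$ in place of $D$, there are forms $g_j'$ with
$$r(g_j')\le D^{-a},\qquad\sum_j\|g_j^\ell-g_j'\|^2\le C\theta^2.$$

\noindent\emph{Generators of degree $q$.}
Consider the linear map $c\mapsto\sum_jc_jg_j'$. Keep its left singular vectors with singular value at least $\theta/\sqrt R$. They are at most $R$ orthonormal forms of degree $q$, and each has $r\le RD^{-a}/\theta$. The squared distances of the $g_j'$ to their span add up to at most $\theta^2$.

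\medskip
\noindent\emph{Generators of lower degree.}
Write each $h_j^l$ in its singular value decomposition $\sum_bs_b\,u_b\otimes v_b$. The $u_b$ and $v_b$ are symmetric, of degrees less than $q$. Collect all the forms $s_bu_b$ and $s_bv_b$, together with the $f_j$ of degree less than $q$. This family has at most $D^{b_0}$ members, with $b_0$ depending only on $\theta$. The sum of their squared norms is at most $C$.

Apply the induction hypothesis to this family with parameters $\eta'$, $2K$ and $D^{b_0}$. It gives $N'\in[D^{b_0},D^{b_0B'}]$ and at most $N'$ orthonormal forms with $r\le(N')^{-2K}$. The exponent $B'$ does not depend on $a$. Let $\Pi$ be the orthogonal projection on the algebra generated by these forms; it preserves degrees. Then $\Sym(\Pi\otimes\Pi)h_j^l$ lies in that algebra, and
$$|h_j^l-(\Pi\otimes\Pi)h_j^l|\le\Big(\sum_bs_b^2|u_b-\Pi u_b|^2\Big)^{1/2}+\Big(\sum_bs_b^2|v_b-\Pi v_b|^2\Big)^{1/2}.$$

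\noindent\emph{Conclusion.}
Let $(z_i)$ be the union of the two families of generators. It is orthonormal, since their degrees differ. For members of degree $q$ we have $f_j=g_j^\ell+\sum_{l\le\ell}\Sym\,h_j^l$. Hence
$$\Big(\sum_j\mathrm{dist}(f_j,\R[z])^2\Big)^{1/2}\le C\big(\theta+\eta'/\theta\big)\le\eta$$
for suitable $\theta$ and $\eta'$. Put $N=(N')^2$. There are at most $N'+R\le N$ generators. Those of lower degree have $r\le N^{-K}$. So do those of degree $q$, once $a$ is so large that $D^{1-a}/\theta\le D^{-2b_0B'K}$ for all $D\ge2$. Finally $R\le N\le D^{2b_0B'}$ and $D\le\lceil R\rceil^{(2aA)^{\ell}}$, with $\ell\le\theta^{-2}$. Thus $N\le R^B$ for some $B=B(q,\eta,K)$.\e

\end{document}
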